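# A NOTE ON THE POINTS OF MONOTONICITY OF CONDITIONAL EXTREMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M_n(x)$ be the largest response among the $k_n$ nearest neighbors of $x\in\mathbb R^d$ in an i.i.d. sample of size $n$. Neighbors are displaced as the sample grows, so $M_n(x)$ can decrease. We ask whether there are exceptional points $x$ at which it is eventually nondecreasing. We assume a continuous response and Lipschitz conditions on the positive design density and on the conditional distribution. For regular $k_n$ growing somewhat faster than $\log\log n$ and no faster than a suitable power of $n$, we give a necessary and sufficient series test. Together with a result for fixed $k$, it shows that the answer changes at least three times. Almost surely, such points

- exist for fixed $k$;
- do not exist for $k_n=[(\log\log n)^a]$, $1<a\le2$;
- exist for $a>2$, and for $k_n=[\exp((\log n)^\gamma)]$, $0<\gamma<1/2$;
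- do not exist for $1/2\le\gamma<1$, or for $k_n=[n^\alpha]$, $0<\alpha<2/(d+2)$.

Key words: nearest neighbor, conditional extremes, exceptional points, records, branching process.

## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

At a fixed point and a given sample size, the responses of the nearest neighbors resemble an i.i.d. sample from the conditional distribution. Gangopadhyay (1995) proved this for their maximum. For the whole vector of responses, see Falk, Hüsler and Reiss (2010) and the recent bounds of Bugni, Canay and Kim (2026). Local extremes are used to estimate extreme conditional quantiles by Gardes, Girard and Lekina (2010).

These approximations do not describe how the maximum moves as observations are added. The proof of Gangopadhyay's Corollary 2 treats it as increasing in $n$, like an ordinary maximum. In fact it falls whenever the observation attaining it is displaced by a smaller one. We ask whether the monotonicity nevertheless holds *somewhere*.

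The nearest analogues we know are the problem of points of increase of Brownian motion (Dvoretzky, Erdős and Kakutani, 1961) and the random covering problem (Shepp, 1972; Zhou, 2026). Like Zhou, we deduce extinction from a divergent sum of killing probabilities. His argument rests on positive association and on the fact that new points only destroy. It does not apply directly here, since a large new response may save one location from a fall and cause a fall at another.

Let $(X_i,Z_i)$, $i\ge1$, be i.i.d. copies of $(X,Z)\in\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$, $f$ for its density, and $G(z|x)$ for the conditional distribution function of $Z$. The *neighbors* of $x$ at time $n$ are the $k_n$ points among $X_1,\dots,X_n$ nearest to $x$ in Euclidean distance, with ties broken by index. Let $M_n(x)$ be their largest response, and call the observation attaining it the *leader* of $x$. For a nonempty open set $O$, define the set of *points of monotonicity*

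$$\mathcal M=\{x\in O:\ M_{n+1}(x)\ge M_n(x)\text{ for all sufficiently large }n\}.$$

Our assumptions are as follows.

1. $f$ is positive and Lipschitz on $O$.

2. $G(\cdot|x)$ is continuous for $x\in O$, and $x\mapsto\sqrt{1-G(z|x)}$ is Lipschitz on $O$, uniformly in $z$.

3. $1\le k_n\le n$. For large $n$, $k_n=[\varphi(n)]$, where $\varphi(n)$ is nondecreasing and $\varphi(n)/n^\beta$ is nonincreasing for some $\beta<2/(d+2)$. If $Z$ is independent of $X$, any $\beta<1$ is allowed.

Finally, put
$$\Lambda_n=\sum_{j\le n}k_j/j .$$
This is the expected number of observations, up to time $n$, that are neighbors of a given point on arrival.

## 2. EXISTENCE OF POINTS OF MONOTONICITY

**Theorem 1**

*Suppose that assumptions 1–3 hold and that*
$$\sum_n\frac1{n\Lambda_n}<\infty .\tag{2.1}$$
*If the series*
$$\sum_n\frac1n\left\{\Big(\frac{k_n}{\Lambda_n}\Big)^2+\frac{\sqrt{k_n}}{\Lambda_n}\right\}\tag{2.2}$$
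*converges, then $\mathcal M$ is a.s. countable and dense in $O$. If it diverges, then $\mathcal M$ is a.s. empty.*

The proof is in Section 3. The two terms correspond to two ways of destroying all candidate points near a leader. In the first, two larger responses arrive in quick succession. In the second, a larger response arrives as a neighbor of the leader, at a location of which the leader is not a neighbor. The first matters when $k_n$ grows quickly, and the second when $k_n$ is small.

**Corollary 1**

*Under assumptions 1 and 2, the following hold a.s.*

(a) *If $\varphi(n)=(\log\log n)^a$ with $a>1$, then $\mathcal M\ne\emptyset$ if and only if $a>2$.*

(b) *If $\varphi(n)=\exp((\log n)^\gamma)$ with $0<\gamma<1$, then $\mathcal M\neq\emptyset$ if and only if $\gamma<1/2$.*

(c) *If $\varphi(n)=bn^\alpha$ with $b>0$ and $0<\alpha<2/(d+2)$, then $\mathcal M=\emptyset$.*

**Proof**

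In the three cases, $\Lambda_n/k_n$ is of order $\log n$, $(\log n)^{1-\gamma}$ and $1$, respectively. Substitute in (2.1) and (2.2). Q.E.D.

Part (a) might suggest that very small $k_n$ leaves no points of monotonicity. The next theorem, proved in Section 4, shows otherwise.

**Theorem 2**

*Suppose that assumptions 1 and 2 hold and that $k_n=k\ge2$ for large $n$. Then a.s. every ball in $O$ contains uncountably many points of $\mathcal M$.*

For $k=1$, every sample point in $O$ belongs to $\mathcal M$. We do not treat unbounded sequences violating (2.1), such as $k_n\sim\log\log n$.

**Example:**

Let $(X,Z)$ be nondegenerate bivariate normal. Assumption 2 holds on $\mathbb R$, because $\Phi'/\sqrt{1-\Phi}$ is bounded for the standard normal distribution function $\Phi$. Take Gangopadhyay's choice $k_n=[bn^\alpha]$, $1/2\le\alpha<2/3$. Then, with probability one, $M_n(x)$ falls infinitely often at every real $x$. With $k_n=[\log n]$, it is eventually nondecreasing on a countable dense set.

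## 3. PROOF OF THEOREM 1

We begin with some reductions and four lemmas. Lemma 1 counts possible leaders, Lemma 2 removes the dependence of $Z$ on $X$, and Lemmas 3 and 4 describe the points that have not yet had a fall.

The question is local. Given a point of $O$, rescale so that $f=1$ there, and embed a small ball around it in the unit torus. Extend $f$ and $G$ from this ball so that assumptions 1 and 2 hold on the torus and $|f-1|\le10^{-3}$. The two samples can be coupled to agree in the ball. Since $k_n/n\to0$, they have the same points of monotonicity in its interior. We therefore work on the torus.

Balls $B(x,r)$ are closed. The probability space is complete, so projections of Borel events are measurable. Positive constants $c,C$ may depend on a large fixed starting time $N$. We identify an observation with its index or its position when convenient.

Put $v_n=\varphi(n)/n$ and $\lambda_n=(\log n)^2$. Let $r_n$ be the radius of a ball of volume $v_n$, and let $\rho_n(x)$ be the distance from $x$ to its farthest neighbor at time $n$. For large $m\le n$,
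$$\frac mn\le\frac{v_n}{v_m}\le\Big(\frac mn\Big)^{1-\beta},\qquad ck_n\le\Lambda_n\le k_n(1+\log n),\qquad \frac{k_n}{\log\log n}\to\infty .\tag{3.1}$$
The last statement follows from the second, (2.1) and the monotonicity of $k_n$.

The *marks* $U_i=1-G(Z_i|X_i)$ are i.i.d. uniform and independent of the $X$'s. We call the model with responses $-U_i$ the *pure case*. If $Z$ is independent of $X$, the responses are already ordered in this way.

Otherwise, let $\Omega_N$ be the event that, for all $t\ge N$ and all $x$:

- $\rho_t(x)\le\lambda_tr_t$;
- some neighbor of $x$ at time $t$ has mark at most $\lambda_t/k_t$;
- $B(x,2\lambda_tr_t)$ contains at most $\lambda_t^{d+2}$ points $X_i$ with $i\le2t$ and $U_i\le4\lambda_t/k_t$.

By Chernoff's bound on a grid of $O(t)$ centers, each condition fails at time $t$ with probability at most $Cte^{-c\lambda_t}$. The second is trivial if $k_t\le\lambda_t$. If $k_t>\lambda_t$, the bound shows that every ball of radius $r_t/2$ contains fewer than $k_t$ points, one of which has a small enough mark. Thus $P(\Omega_N)\to1$.

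By assumption 2, $Z_i\ge Z_{i'}$ implies $\sqrt{U_i}\le\sqrt{U_{i'}}+C|X_i-X_{i'}|$. By assumption 3, $r_t\sqrt{k_t}\le t^{-c}$ for large $t$. Put $\eta_t=t^{-c_0}/k_t$, with $c_0>0$ small. On $\Omega_N$, if $i$ and $i'$ are each a neighbor of $x$ at some time $\ge t\ge N$, we obtain
$$Z_i\ge\max\{Z_{i'},M_t(x)\}\quad\Longrightarrow\quad U_i\le4\lambda_t/k_t\ \text{ and }\ U_i\le U_{i'}+\eta_t .\tag{3.2}$$
Lemma 1 uses only the second conclusion. In the pure case that conclusion holds with $\eta_t=0$, and we take $\Omega_N$ to be the whole space.

Let $A_n$ be the set of $x$ for which $M_N(x)\le\dots\le M_n(x)$. For small $\delta>0$, put $s=\delta r_n$ and cover the torus by at most $C\delta^{-d}/v_n$ balls $B(x_0,s)$. We call these $x_0$ the *centers*.

**Lemma 1**

*For each center $x_0$ there is a random set $L_n(x_0)\subset\{1,\dots,n\}$, determined by $U_1,\dots,U_n$ and the ranking of $|X_i-x_0|$, $i\le n$, with the following properties. The constants do not depend on $n$ or $\delta$.*

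(a) *For every interval $I$,*
$$E\#\{i\in L_n(x_0):U_i\in I\}\le Cv_n\int_I\Lambda_ne^{-c\Lambda_nu}\,du .$$

(b) *On $\Omega_N$, outside an event of probability at most $C\delta$, the following holds for all centers: the leader at time $n$ of each $x\in A_n\cap B(x_0,s)$ belongs to $L_n(x_0)$.*

**Proof**

Let $Y_i=|X_i-x_0|$, and let $Y_{j,1}<\dots<Y_{j,j}$ be the order statistics of $Y_1,\dots,Y_j$. For $N\le j\le n$, put
$$\epsilon_j=s/r_j\le\delta,\qquad e_j=5(d+3)+\lceil k_j\sqrt{\epsilon_j}\,\rceil .$$
We may assume $e_j+1\le k_j/2$. Call $j$ *regular* if $Y_{j,k_j-e_j}$ and $Y_{j,k_j+e_j}$ both differ from $Y_{j,k_j}$ by more than $2s$. At a regular time, the neighbors of any $x\in B(x_0,s)$ include all points of $Y$-rank at most $k_j-e_j$, and none of rank above $k_j+e_j$.

For $N\le t\le n$, a *chain of horizon $t$* is a sequence $j_1\le N<j_2<\dots<j_g\le t$, $g\ge1$, satisfying the following for each $l$, where $j_{g+1}=t+1$.

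(C1) If $l<g$, then $U_{j_{l+1}}\le U_{j_l}+\eta_{j_{l+1}-1}$.

(C2) For $j=j_{l+1}-1$, the rank of $Y_{j_l}$ among $Y_1,\dots,Y_j$ is at most $k_j+e_j$.

(C3) If $\max(N,j_l)<j<j_{l+1}$ and the rank of $Y_j$ among $\{Y_i:i\le j,\ i\ne j_l\}$ is at most $k_j-e_j-1$, then $U_j\ge U_{j_l}-\eta_{j-1}$.

Let $L_n(x_0)$ be the set of last elements of chains of horizon $n$.

Suppose that $\Omega_N$ holds, that all times in $[N,t]$ are regular, and that $x\in A_t\cap B(x_0,s)$. Start with the leader of $x$ at time $t$. Precede it by the leader just before its arrival, and continue backwards until an index $\le N$ is reached. By regularity, monotonicity and (3.2), this is a chain of horizon $t$.

To count chains, fix $j_1,\dots,j_g$ and reorder the sample, moving each $j_l$ to the end of the indices smaller than $j_{l+1}$. The ranks in (C2) and (C3) become distinct sequential ranks of the reordered sample. Sequential ranks of a continuous i.i.d. sample are independent and uniform (Rényi, 1962). Put
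$$a_j=\frac{k_j-e_j-1}{j-1},\qquad b_j=\frac{k_{j-1}+e_{j-1}}{j-1}.$$
The expected number of chains of horizon $t$ with last mark in $du$ is then $(k_t+e_t)t^{-1}w_t(u)\,du$, where $w_N=N$ and
$$w_j(u)=\{1-a_j(u-\eta_{j-1})_+\}\,w_{j-1}(u)+b_j\int_{(u-\eta_{j-1})_+}^1w_{j-1}(u')\,du' .$$

We claim that $w_j(u)\le H_j\theta_je^{-\theta_ju}$. Here $\theta_N=1$, $H_N=3N$, and, with $b'_j=b_j\exp(\theta_{j-1}\eta_{j-1})$,
$$\theta_j=\theta_{j-1}+\frac{a_j\theta_{j-1}}{\theta_{j-1}+b_j'},\qquad H_j=H_{j-1}(1+2a_j\eta_{j-1})\frac{\theta_{j-1}+b'_j}{\theta_j}.$$
The claim follows by induction from
$$\theta(1-au)+b'\le(\theta+b')\exp\{-au\theta/(\theta+b')\}.$$
For large $N$ we have $b_j'\le1$, so $a_j/2\le\theta_j-\theta_{j-1}\le a_j$ and $\theta_j\asymp\Lambda_j$. Since $b_j-a_j\le Ce_j/j$,
$$\log\frac{H_j}{H_{j-1}}\le C\Big\{v_j\eta_{j-1}+\frac{e_j}{j\Lambda_j}+\frac1{j^2}\Big\}\le C\Big\{v_j\eta_{j-1}+\frac1{j\Lambda_j}+\frac{\sqrt{\epsilon_j}}j+\frac1{j^2}\Big\}.$$
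The sum over $j\le n$ is bounded, by (2.1) and (3.1). This proves (a). It also shows that a chain of horizon $t$ exists with probability at most $Cv_t$.

For (b), let $m=2^lN\le n$, $\epsilon=\epsilon_m$ and $R=\epsilon^{-1/(4d)}$. If some time in $[m,2m)$ is irregular, then one of two events occurs:

- $Y_{m,2k_{2m}}>Rr_m$;
- an interval of length $2s$ in $[0,Rr_m]$ contains $e_m$ of $Y_1,\dots,Y_{2m}$.

The first has probability at most $\exp(-cR^dk_m)$. For the second, it suffices to test $\epsilon^{-2}$ intervals of length $4s$, each with expected count at most $Ck_m\epsilon^{3/4}$. Its probability is therefore at most $\epsilon^{-2}(C\epsilon^{1/4})^{e_m}$. For small $\delta$, the two probabilities add up to at most $2\epsilon^{d+1}$.

Both events are symmetric in $Y_1,\dots,Y_m$, so their union is independent of the chains of horizon $m-1$. Decompose according to the block containing the first irregular time, using $1\le Cv_N$ for the first block. The probability that $\Omega_N$ holds, $A_n$ meets $B(x_0,s)$, and some time is irregular is at most
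$$C\sum_mv_m\epsilon_m^{d+1}\le Cs^d\sum_m\epsilon_m\le Cs^d\delta .$$
Summing over the centers gives (b). Q.E.D.

**Lemma 2**

*The responses $Z_i$ and the responses $-U_i$ have a.s. the same points of monotonicity.*

**Proof**

We may assume that $Z$ depends on $X$. Take $n$ dyadic and $\delta=1/\lambda_n$. Say that a center $x_0$ has a *near tie* if there are $i<j$, with $n<j\le2n$, such that
$$X_i,X_j\in B(x_0,2\lambda_nr_n),\qquad U_i\le4\lambda_n/k_n,\qquad|U_i-U_j|\le\eta_n .$$
Condition on the first $n$ observations and reveal the later ones in turn. On $\Omega_N$ there are at most $\lambda_n^{d+2}$ eligible $i$ for each $j$. So the conditional probability of $\Omega_N$ together with a near tie is at most $C\lambda_n^{2d+2}n^{-c_0}$.

Apply Lemma 1 to both models, and then the Borel–Cantelli lemma. Almost surely on $\Omega_N$, for large dyadic $n$, no center whose ball meets either version of $A_n$ has a near tie.

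Let $x$ be monotone from time $N$ in one of the models, and suppose its two leaders differ at time $t$. Let the later of them have index in $(n,2n]$, with $n$ dyadic. Both lie within $\lambda_tr_t\le\lambda_nr_n$ of $x$. If this happens for arbitrarily large $t$, then $n\to\infty$, because $\rho_t(x)\to0$.

By (3.2), the two marks differ by at most $\eta_t\le\eta_n$. Both are at most $4\lambda_n/k_n$. This follows from (3.2) at time $n$ if $x$ is monotone for $Z$, and from the definition of $\Omega_N$ if it is monotone for $-U$. We have found a near tie. Hence the two leaders eventually agree. Conversely, consider the common leaders at two consecutive large times. If their responses and marks were ordered inconsistently, (3.2) would again place their marks within $\eta_n$, and give a near tie in the same way. Thus $x$ is a point of monotonicity in both models. Let $N\to\infty$. Q.E.D.

For the rest of this section we are in the pure case, so the leader is the neighbor with the smallest mark. Call $x$ *typical* at time $t$ if $0.99r_t\le\rho_t(x)\le1.01r_t$. Let $S_N$ be the set of points of $\bigcap_nA_n$ that are typical at all times $t\ge N$.

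**Lemma 3**

(a) *For each $\varepsilon>0$ there is $K$ such that, for each $n\ge N$, with probability at least $1-\varepsilon$ the points of $A_n$ have at most $K$ distinct leaders at time $n$, all with marks in $[1/(K\Lambda_n),K/\Lambda_n]$.*

(b) *Let $\mathcal D(x_0)$ be events determined by the $X$'s and symmetric in $X_1,\dots,X_n$. The probability that $\mathcal D(x_0)$ occurs for some center whose ball meets $A_n$ is at most $C\delta+C\delta^{-d}\max_{x_0}P(\mathcal D(x_0))$.*

(c) *Almost surely, each $S_N$ is finite and $\mathcal M=\bigcup_NS_N$.*

**Proof**

Part (a) follows from Lemma 1 and Markov's inequality, choosing first $\delta$ and then $K$. Part (b) holds because $\mathcal D(x_0)$ is independent of $L_n(x_0)$.

Distinct points of $S_N$ eventually have distinct leaders. So (a) and Fatou's lemma show that $S_N$ is finite. Now apply (b), with $\delta=1/\lambda_n$, to the event that $|\rho_t(x_0)/r_t-1|>0.005$ for some $t\in[n,2n]$. This event has probability at most $Ce^{-ck_n}$, by Bernstein's maximal inequality for a bounded number of balls. By (3.1), the resulting bounds are summable over dyadic $n$. Since $\rho_t$ is 1-Lipschitz, every point of $\mathcal M$ is eventually typical. Q.E.D.

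**Lemma 4**

*Let $x\in S_N$ have leader $y$, with mark $u$, at time $t\ge N$. Let $t'>t$.*

(a) *If $r_{t'}\le0.9r_t$, then the leader at time $t'$ is $y$ or some $j\in(t,t']$ with $U_j<u$ and $|X_j-y|\le3r_t$.*

(b) *Suppose no $j\in(t,t']$ has $U_j<u$ and $|X_j-y|\le5r_j$. Then $|x-y|\le2r_{t'}$. If also $r_{t'}\le0.9r_t$, then $y$ is the leader at time $t'$.*

**Proof**

In (a) we have $\rho_{t'}(x)<\rho_t(x)$. So a neighbor at time $t'$ with index at most $t$ was a neighbor at time $t$, and has mark at least $u$. Monotonicity and typicality give the conclusion.

For (b) use induction. Suppose $|x-y|\le2r_j$ for $t\le j\le i$. If $r_i>0.9r_t$, then $|x-y|\le1.01r_t\le2r_{i+1}$. Otherwise, every $j\in(t,i]$ with $U_j<u$ is farther than $3r_j$ from $x$. By (a), $y$ leads at time $i$, and so $|x-y|\le1.01r_i\le2r_{i+1}$. Q.E.D.

**Proof of Theorem 1: necessity**

Suppose $P(\mathcal M\ne\emptyset)>0$. We show that (2.2) converges. By Lemma 3(c), there are $N$ and a fixed ball $B_*$ such that $S=S_N\cap B_*$ satisfies
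$$p:=P(\#S=1)>0 .$$
Let $\mathcal G_n$ be generated by all the $X$'s and by $U_1,\dots,U_n$. Put $\pi_n=P(S\ne\emptyset\mid\mathcal G_n)$. Since this is a martingale with values in $[0,1]$, for disjoint blocks $(n,n']$ we have
$$\sum E(\pi_{n'}-\pi_n)^2\le1 .\tag{3.3}$$

*Step 1: a lower bound for the increments.* Take $K$ from Lemma 3(a) with $\varepsilon=p/4$, and work on the event described there. Put $u_-=1/(K\Lambda_n)$ and $u_+=K/\Lambda_n$. Let $m$ be the first time with $r_m\le r_n/100$, and let $n'>m$.

Let $\mathcal Y$ be the set of leaders at time $n$ of points of $A_n$. Let $\mathcal Y'\subset\mathcal Y$ consist of those $y$ that lead some $x\in A_n\cap B(y,r_n/4)$ which is typical at time $n$. Distinct members of $\mathcal Y'$ are at least $r_n/2$ apart. Otherwise the one with the smaller mark would be a neighbor of the point $x$ led by the other. Write $S^y$ for the set of points of $S$ led by $y$ at time $n$.

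Let $J\subset(n,n']$ be a $\mathcal G_n$-measurable set containing every $j\in(n,n']$ with $|X_j-y|\le5r_j$ for some $y\in\mathcal Y$. For $y\in\mathcal Y'$, call a set
$$T\subset\{j\in J:\ j>m,\ |X_j-y|\le2r_m\}$$
*fatal* if $S^y=\emptyset$ whenever the marks in $T$ are below $u_-$ and those in $J\setminus T$ are above $u_+$.

Suppose there are $\mathcal G_n$-measurable families $\mathcal T_y$ of fatal sets such that, outside a further event of probability $p/4$,
$$|J|\le C\Lambda_n,\qquad\sum_{T\in\mathcal T_y}\Lambda_n^{-|T|}\ge\kappa\quad(y\in\mathcal Y').\tag{3.4}$$
We claim that, for large $n$,
$$E(\pi_{n'}-\pi_n)^2\ge c\min(1,\kappa).\tag{3.5}$$

Let $Q$ be the event that all marks in $J$ exceed $u_+$. Let $Q_y$ be the disjoint union, over $T\in\mathcal T_y$, of the events in the definition of a fatal set. Under (3.4),
$$P(Q|\mathcal G_n)\ge c,\qquad P(Q_y|\mathcal G_n)\ge c\kappa .$$

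Take a configuration in $Q$ and lower the marks in some $T\in\mathcal T_y$ below $u_-$. In either configuration, Lemma 4(b) places each $x\in S$ within $2r_m$ of its time-$n$ leader, which therefore belongs to $\mathcal Y'$. If that leader is not $y$, then $x$ is at distance at least $r_n/2-4r_m$ from the points of $T$, and these are never its neighbors. So the change replaces $S$ by exactly $S\setminus S^y$. Hence
$$P(S\ne\emptyset|\mathcal G_n,Q)-P(S\ne\emptyset|\mathcal G_n,Q_y)=P(S=S^y\ne\emptyset\mid\mathcal G_n,Q).$$

The right sides add up, over $y\in\mathcal Y'$, to at least $P(\#S=1|\mathcal G_n,Q)$. By Lévy's zero–one law, $P(\#S=1|\mathcal G_n)\to1_{\{\#S=1\}}$. So for large $n$, on a $\mathcal G_n$-event of probability at least $p/3$, all the above conditions hold and this sum is at least $1/2$.

On that event one of the differences is at least $1/(2K)$. Conditioning on $Q$, or on that $Q_y$, therefore moves $\pi_n$ by at least $1/(4K)$. Both events lie in $\mathcal G_{n'}$, so Jensen's inequality gives (3.5).

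*Step 2: the first term of (2.2).* Put $r=r_m$, and let $n'$ be the first time with $r_{n'}\le0.01r$. By (3.1), $n'/n$ is bounded. Let $J$ consist of the $j\in(n,n']$ with $X_j$ within $5r_n$ of $\mathcal Y$. Fix a unit vector $\mathbf e$. Let $\mathcal T_y$ consist of the pairs $\{i,j\}$ with
$$i>m,\qquad r_i\ge0.99r,\qquad X_i\in B(y+1.2r\mathbf e,\ 0.01r),$$
$$0.6r\le r_j\le0.61r,\qquad X_j\in B(y+0.4r\mathbf e,\ 0.01r).$$

These pairs are fatal. Indeed, suppose the marks are as prescribed and $x\in S^y$. By Lemma 4, $y$ leads $x$ at time $m$, and the leader at time $n'$ is $y$, $i$ or $j$. That leader is within $0.02r$ of $x$.

- If it is $i$, then $|x-y|\ge1.17r$. So $y$ was not a neighbor at time $m$, a contradiction.
- If it is $y$, then $|x-X_j|\le0.43r$. So $j$ was a neighbor on arrival, and the maximum has since fallen.
- If it is $j$, then $0.76r\le|x-X_i|\le0.84r$. So $i$ was a neighbor on arrival but not at time $j-1$. By Lemma 4(a), $y$ leads at time $j-1$, and again the maximum has fallen.

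The set $\mathcal Y$ is determined by the first $n$ observations. Given these, each of the two displayed conditions is met by a binomial number of indices, with mean of order $k_n$. Also $|J|$ has mean at most $Ck_n$. So (3.4) holds with $\kappa=c(k_n/\Lambda_n)^2$. Using consecutive blocks in (3.3) gives
$$\sum_n n^{-1}(k_n/\Lambda_n)^2<\infty .$$

*Step 3: the second term of (2.2).* For $q$ a large power of two, consider the times $j$ with $q\le k_j<2q$. Those with $\Lambda_j<q^{d+4}$ contribute to $\sum\sqrt{k_j}/(j\Lambda_j)$ at most
$$q^{-1/2}\sum(\Lambda_j-\Lambda_{j-1})/\Lambda_j\le Cq^{-1/2}\log q .$$
Cut the remaining times into blocks $(n,n']$ with $n'=[ne^{\ell}]$, where $\ell=q^3$. The incomplete last block contributes at most $Cq^{-1}$. These contributions are summable over $q$. A complete block contributes at most $C\ell\sqrt q/\Lambda_n$. It therefore suffices to verify (3.4) with $\kappa=c\ell\sqrt q/\Lambda_n$.

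Let $J$ consist of the $j\in(n,n']$ with $X_j$ within $12qr_j$ of $\mathcal Y$. Its conditional mean size is at most $Cq^{d+4}\le C\Lambda_n$, which gives the first part of (3.4).

For $\ell/3\le\log(j/n)\le2\ell/3$, put $b=|X_j-y|$ and $\sigma=r_j/q$. Let $\xi_j$ be the indicator that $b\le2r_j$ and that, among $X_1,\dots,X_{j-1}$,
$$B(y,b+2\sigma)\text{ contains fewer than }k_j\text{ points},\qquad B(X_j,b-3\sigma)\text{ contains at least }k_j .\tag{3.6}$$

If $\xi_j=1$, then $\{j\}$ is fatal. Indeed, suppose the marks are as prescribed and $x\in S^y$. By Lemma 4(b), $y$ leads $x$ at time $j-1$. Let $j'\le n'$ be the first time with $r_{j'}\le\sigma/2$. The set $J$ contains all $i\in[j,j']$ with $|X_i-y|\le3r_{j-1}$. By Lemma 4(a), the leader at time $j'$ is $y$ or $j$, and it is within $\sigma$ of $x$.

- If it is $y$, the first part of (3.6) shows that $j$ was a neighbor of $x$ on arrival. So there has been a fall.
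- If it is $j$, the second part shows that $y$ was not a neighbor at time $j-1$, a contradiction.

It remains to count these indices. First let $y=X_i$ for a *fixed* $i\le n$, and condition on its position. The shell in which $|j\mu(B(y,b))-k_j|\le\sqrt q$ has mass $2\sqrt q/j$. For $X_j$ in this shell, both counts in (3.6) have mean $k_j+O(\sqrt q)$. Here we use that $f$ is Lipschitz and that $qr_j\to0$, since $q^{d+4}\le2q(1+\log n)$.

The intersection of the two balls and their two differences each have expected count of order $q$. By the multivariate central limit theorem, (3.6) has conditional probability at least $c$. Thus
$$E\sum_j\xi_j\ge c\ell\sqrt q .$$

For $t>j$, let $\xi_t'$ be computed ignoring all of $X_1,\dots,X_j$ except $y$. It is independent of $\xi_j$. It differs from $\xi_t$ only if $X_t\in B(y,2r_t)$ and an ignored point lies in $B(y,5r_t)$. Combining this with $E\xi_j\xi_t\le Cv_jv_t$ gives
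$$|\mathrm{Cov}(\xi_j,\xi_t)|\le Cv_jv_t\min(1,qj/t),\qquad\mathrm{Var}\sum_j\xi_j\le C\ell q^2\log q .$$
By Chebyshev's inequality, after decreasing $c$,
$$P\Big(\sum_j\xi_j<c\ell\sqrt q\Big)\le C\,\frac{q\log q}{\ell}.$$

Let $\mathcal D(x_0)$ be the event that this shortfall occurs for some $X_i\in B(x_0,2r_n)$, $i\le n$. It is symmetric in $X_1,\dots,X_n$, and its probability is at most $Cq^2(\log q)/\ell\to0$. By Lemma 3(b), with probability tending to one, every $y\in\mathcal Y'$ has at least $c\ell\sqrt q$ fatal singletons. This verifies (3.4) and proves necessity.

**Proof of Theorem 1: sufficiency**

Suppose that (2.2) converges. Countability is contained in Lemma 3(c). We construct a point of $\mathcal M$ near any given $x_0$.

*Step 1: construction.* Put $y_N=x_0$ and $u_N=1$. For $j>N$, let
$$V_j=\mu(B(y_{j-1},|X_j-y_{j-1}|)).$$
Call $j$ a *succession* if $V_j\le v_j$ and $U_j<u_{j-1}$, and let $\chi_j$ be the indicator of this event. At a succession put $(y_j,u_j)=(X_j,U_j)$. Otherwise keep the previous pair.

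The pairs $(V_j,U_j)$ are i.i.d. uniform on the unit square, and $P(u_n>u)=\prod_{N<j\le n}(1-uv_j)$. So $u_n\downarrow0$ a.s. and $Eu_n^2\le C\Lambda_n^{-2}$. The same bound holds if one index is omitted from the minimum defining $u_n$. By the Cauchy–Schwarz inequality, for $j<t$,
$$E[(\chi_j+v_ju_{j-1})\chi_t]\le Cv_jv_t/(\Lambda_j\Lambda_t).\tag{3.7}$$

A succession $t$ has the smallest mark among the $j\in(N,t]$ with $V_j\le v_t$. By symmetry, $E\chi_t\le1/(t-N)$. Hence $x=\lim y_n$ exists a.s., and
$$E|x-x_0|\le2\sum_{t>N}\frac{r_t}{t-N}\to0\qquad(N\to\infty).$$
It is therefore enough to prove that $x\in\mathcal M$ a.s., for each large $N$.

Put $D_j=\sum_{t>j}\chi_tr_t/r_j$, so that $|x-y_j|\le2r_jD_j$. We claim that
$$\sum_j(\chi_j+v_ju_{j-1})(D_j+k_j^{-1/2}+r_j)<\infty\quad\text{a.s.}\tag{3.8}$$
Write $h_j=k_j/\Lambda_j$. By (3.1) and (3.7), the terms containing $D_j$ have expectation at most
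$$C\sum_{j<t}\frac{h_jh_t}{jt}\Big(\frac jt\Big)^{(1-\beta)/d}\le C\sum_j\frac{h_j^2}j .$$
The other terms have expectation at most $C\sum\sqrt{k_j}/(j\Lambda_j)+C\sum r_j/j$. This proves (3.8).

In particular, $D_t\to0$ along successions, and hence $D_j\le2$ for all large $j$. Kronecker's lemma also gives
$$\sum_{j\le n}\chi_j=o(\sqrt{k_n}),\qquad\sum_{j\le n}u_{j-1}=o(n/\sqrt{k_n}).\tag{3.9}$$

*Step 2: the remaining observations.* Let $\mathcal H$ be generated by the times, positions and marks of all successions. It determines $x$. Given $\mathcal H$, the other observations are independent. For $j>N$, each is conditioned only to avoid $\{V_j\le v_j,\ U_j<u_{j-1}\}$. So for such $j$ and an $\mathcal H$-measurable ball $B$,
$$|P(X_j\in B|\mathcal H)-\mu(B)|\le2u_{j-1}\mu(B).$$

Let $\nu_m(B)$ count the points $X_1,\dots,X_m$ in $B$, and fix a large constant $R$. Suppose $\mu(B)\le Cv_n$ and $0<z\le1$. By (3.9) and Bernstein's maximal inequality, for all $n$ beyond an $\mathcal H$-measurable time,
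$$P\Big(\max_{m\le Rn}|\nu_m(B)-m\mu(B)|\ge zk_n\ \Big|\ \mathcal H\Big)\le Ce^{-cz^2k_n}.\tag{3.10}$$
This also holds with one observation left out. As in Lemma 3, it implies that $x$ is typical at all large times.

*Step 3: $y_m$ is a neighbor of $x$ at all large times $m$.* Suppose it is not, and let $t>m$ be the next succession. Put $B=B(x,|x-y_{t-1}|)$. For large $m$ its radius is at most $4r_t$, so typicality forces $m\ge t/R$. Since $f$ is Lipschitz,
$$\mu(B)\le V_t+Cv_t(D_t+r_t).$$
On the other hand, $\nu_m(B)\ge k_m+1\ge mv_t$. By (3.10), the conditional probability that this last inequality holds for some $m\in[t/R,t)$ is at most
$$\psi_t=C\exp\{-ck_t\,(1-V_t/v_t-C(D_t+r_t))_+^2\}.$$
Given only the times of the successions, $D_t$ is known and $V_t/v_t$ is uniform. The conditional mean of $\psi_t$ is then at most $C(D_t+r_t+k_t^{-1/2})$. By (3.8), $\sum\chi_t\psi_t<\infty$ a.s. The Borel–Cantelli lemma, applied given $\mathcal H$, proves the assertion.

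*Step 4: only finitely many non-successions $j$ with $U_j<u_{j-1}$ are ever neighbors of $x$.* Put $W=\mu(B(x,|X_j-x|))$. By typicality, we need only consider $W\le Cv_j$.

If $W\le v_j$, then $X_j$ lies in the ball of mass $v_j$ about $x$. It does not lie in the ball of the same mass about $y_j$, since $j$ is not a succession. The difference of these balls has mass at most $Cv_jD_j$.

If $W>v_j$, typicality allows $j$ to be a neighbor only at a time $m\in[j,Rj]$. This requires fewer than $k_m\le mv_j$ other points in a ball of mass $W$. Apply (3.10) with $j$ left out.

Given $\mathcal H$, the two cases have total probability at most
$$Cu_{j-1}\Big\{v_jD_j+\int_{v_j}^{Cv_j}e^{-ck_j(w/v_j-1)^2}dw\Big\}\le Cv_ju_{j-1}(D_j+k_j^{-1/2}).$$
This is summable by (3.8), which proves the assertion.

Finally, any $j\in(N,m]$ with $U_j<u_m$ is a non-succession with $U_j<u_{j-1}$. The finitely many exceptions in Step 4, and the first $N$ observations, eventually have marks above $u_m$. By Step 3, $y_m$ is therefore the leader of $x$ for all large $m$. Its mark is nonincreasing, so $x\in\mathcal M$. Q.E.D.

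## 4. PROOF OF THEOREM 2

We again work on the torus, and we embed a supercritical branching process. Let the observations arrive at the times of a unit rate Poisson process, which does not change $\mathcal M$. Since $k$ is fixed, a neighbor of $x$ has been one ever since its arrival. Put $r(t)=t^{-1/d}$. We choose large constants $w,a,R$ and a small constant $u_0$, in this order.

Consider an observation at $y$, present at time $t$, with response $z$ and mark $u=1-G(z|y)$. Call $(y,t)$ a *seed* if

- $r(t)\le u\le u_0$;
- at time $t$, the ball $B(y,ar(t))$ contains at least $k$ observations, and $B(y,r(t)/a)$ contains only $y$.

From time $t$ on, all neighbors of points of $B(y,ar(t))$ lie in $B(y,3ar(t))$. We call the latter ball the *domain* of the seed. A *rival* is an observation with response above $z$. By assumption 2, throughout the domain $1-G(z|x)=u(1+o(1))$ as $u_0\to0$.

Let $T$ be the first time $s>t$ at which a rival arrives in the ball about $y$ of mass $w/s$. Let $y'$ be its position. Then $\log(T/t)$ has hazard rate $wu(1+o(1))$.

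Call $y'$ a *candidate* if $y$ is a neighbor of the location $y'$ just before $T$. Call $y$ a candidate if $y'$ is not a neighbor of the location $y$ at time $T$. A candidate $y^*$ gives a *child* $(y^*,RT)$ if the following hold.

(i) $(y^*,RT)$ is a seed.

(ii) The balls of radius $3ar(RT)$ about $y$ and $y'$ are disjoint and lie in $B(y,r(t)/a)$.

(iii) For every $x\in B(y^*,ar(RT))$, the point $y$ is a neighbor of $x$ just before $T$, and no rival arriving in $(t,RT]$, other than $y^*$, is ever a neighbor of $x$.

Rescale time by $T$, and space about $y$ by $(Tf(y))^{-1/d}$. As $u_0\to0$, we have $T/t\to\infty$ in probability. The non-rivals arriving after $t$ are independent of $(T,y')$. So the configuration in any bounded window converges in total variation, uniformly over seeds. The limit consists of a unit Poisson process in space and time, the point $y$ at the origin, and a point $y'$ arriving at time 1, uniformly in the ball of volume $w$.

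In this limit, let $\zeta$ be the volume of $B(0,|y'|)$, and let $P_\zeta$ be a Poisson variable of mean $\zeta$. Then $y'$ is a candidate with probability $P(P_\zeta\le k-1)$. The point $y$, being its own neighbor, is a candidate with probability $P(P_\zeta\ge k-1)$. For large $w$, the mean number of candidates is therefore
$$1+\frac1w\int_0^w e^{-\zeta}\frac{\zeta^{k-1}}{(k-1)!}\,d\zeta\ \ge\ 1+\frac1{2w}.\tag{4.1}$$

We next bound the probability that a candidate fails to give a child. The counting conditions in (i) hold with probability close to one for large $a$ and $R$. The condition on the mark holds with probability tending to one as $u_0\to0$. Indeed, the mark of $y'$ divided by $u$ is asymptotically uniform, while $r(RT)/r(t)\to0$ in probability.

Distances in the limit configuration have no ties. So (ii), and the assertions of (iii) about $y$ and $y'$, hold with probability close to one for large $R$ and small $u_0$.

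It remains to consider the other rivals in (iii). Those arriving in the domain during $(t,2t]$ have expected number $O(a^du)$. Those arriving during $(T/R,RT]$ matter only within a stochastically bounded multiple of $r(T)$ from $y$. Both groups are negligible as $u_0\to0$.

Now let $2t<s\le T/R$. For large $R$, the points $x$ in (iii) satisfy $|x-y|\le r(s)$. A rival arriving at time $s$, at distance $br(s)$ from $y$, can be a neighbor of such an $x$ only if it lies in the domain and $B(y,(b-2)r(s))$ holds fewer than $k$ observations. Counting non-rivals that arrive in $(t,s)$, the latter event has probability at most $Ce^{-cb^d}$.

These rivals lie outside the ball of mass $w/s$, where, given $T$, they still form a Poisson process. So the expected number of them violating (iii) is at most
$$Ce^{-cw}\,E[u\log(T/t)]\le Ce^{-cw}/w,$$
with constants depending only on $k$ and $d$.

We may thus choose the constants so that, for every seed, the law of the number of children is within $1/(8w)$ in total variation of the limit law of the number of candidates. By (4.1), it dominates a fixed law on $\{0,1,2\}$ with mean at least $1+1/(4w)$.

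The children of a seed are determined within its domain by time $RT$. Seeds of one generation have disjoint domains, so they reproduce independently given the earlier generations. The descendants of a seed therefore contain a supercritical Galton–Watson tree. With positive probability, this tree has uncountably many infinite lines of descent.

Along such a line $(y_g,t_g)$, with responses $z_g$ and times $T_g$, the balls $B(y_g,ar(t_g))$ shrink to a point $x$. By (ii), distinct lines give distinct points. Also by (ii), the observations present at time $t_0$, other than $y_0$, are at positive distance from $x$, and so eventually cease to be its neighbors.

By (iii), $y_g$ is a neighbor of $x$ throughout $[T_{g-1},T_g)$. Again by (iii), no neighbor during that interval that arrived after $t_0$ has response above $z_g$. So for large $g$, the maximum on that interval equals $z_g$. The $z_g$ are nondecreasing, and hence $x\in\mathcal M$.

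Any given ball contains the domain of a seed with positive probability. The event that the ball contains uncountably many points of $\mathcal M$ is invariant under finite permutations of the sample. By the Hewitt–Savage law, it has probability one. Taking countably many balls completes the proof. Q.E.D.

## REFERENCES

1. Bugni, F.A., Canay, I.A. and Kim, D. (2026) Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

2. Dvoretzky, A., Erdős, P. and Kakutani, S. (1961) Nonincrease everywhere of the Brownian motion process. *Proc. Fourth Berkeley Symp. Math. Statist. Probab. 2*, 103–116.

3. Falk, M., Hüsler, J. and Reiss, R.-D. (2010) Laws of small numbers: extremes and rare events, 3rd ed. Birkhäuser.

4. Gangopadhyay, A.K. (1995) A note on the asymptotic behavior of conditional extremes. *Statist. Probab. Lett. 25*, 163–170. (We refer to the University of North Carolina version.)

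5. Gardes, L., Girard, S. and Lekina, A. (2010) Functional nonparametric estimation of conditional extreme quantiles. *J. Multivariate Anal. 101*, 419–433.

6. Rényi, A. (1962) Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand 8*, 7–13.

7. Shepp, L.A. (1972) Covering the circle with random arcs. *Israel J. Math. 11*, 328–345.

8. Zhou, Y. (2026) The higher-dimensional Shepp problem: an exact criterion for random ball coverings of tori. arXiv:2609.02156.
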